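# ESTIMATING THE P-TH DERIVATIVE OF A REGRESSION FUNCTION WHEN THE REGRESSORS RESPOND TO PAST ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate a $p$-th partial derivative of a regression function of known Hölder smoothness $s>p$ on the $d$-dimensional unit cube. The errors are martingale differences with bounded conditional variance. The regressors may depend on all earlier observations, provided the time average of their conditional densities is bounded above. With the $q$-th power of the error integrated against this average, the minimax risk is

$$n^{-\min\{\,q(s-p)/(2s+d),\ \ s/((2p+1)s+p(d-1))\,\}}.$$

This order is exact when the first exponent is the smaller one, and holds up to a power of $\log n$ otherwise. For $d\ge2$, feedback makes errors of a fixed size more frequent, by a power of $n$, than they need be with exogenous regressors and Gaussian errors. Under further conditions on how often the regressors visit the points of interest, we obtain uniform strong consistency and, for a second estimator and with $2+\zeta$ moments, asymptotic normality.

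## 1. INTRODUCTION

Suppose that $(Y_i,X_i)$, $i=1,\dots,n$, with $Y_i\in R$ and $X_i\in R^d$, satisfy

$$Y_i=r(X_i)+u_i, \tag{1.1}$$

where $u_i$ has mean zero given $X_i$ and the earlier observations. The quantity to be estimated is $r^{(p)}=\partial^pr/\partial x_1^p$, $p\ge1$, on $I=[0,1]^d$.

Ahmad and Ullah (1989) estimate $r^{(p)}$ by a finite difference of Nadaraya–Watson estimators. They give consistency and asymptotic normality results for i.i.d. data with a smooth regressor density, which has to be positive where the derivative is estimated. For i.i.d. data with a density bounded away from zero and infinity, Stone (1980, 1982) showed that the best rate under smoothness $s$ is

$$\varepsilon_n=h_n^{\,s-p},\qquad h_n=n^{-1/(2s+d)}. \tag{1.2}$$

Later work relaxes independence or positivity. Masry (1996) and Chen and Christensen (2015) allow mixing regressors, and Wang and Phillips (2009) allow integrated ones. Gaïffas (2005) treats a density vanishing at a point. For $r$ itself, Kohler (2000) needs no density for bounded i.i.d. regressors, and Schafgans and Zinde-Walsh (2026) prove asymptotic normality for singular mixing regressors. Closest to our setting are Delattre and Gaïffas (2011), who assume martingale errors and no mixing, but estimate $r$ itself with smoothness at most one. In linear and kernel regression, feedback from errors to regressors is known to be costly (Lai and Wei, 1982; Lattimore, 2023).

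Here we drop independence, stationarity, mixing, and smoothness and positivity of the density, all at once. The optimal rate is then governed by

$$\tau=\frac{s}{(2p+1)s+p(d-1)},\qquad q_*=\frac{\tau(2s+d)}{s-p}. \tag{1.3}$$

Stone's rate survives, with no logarithmic loss, for moments of the error of order below $q_*$. Higher moments decay like $n^{-\tau}$, up to logarithms. To our knowledge neither the bound under these conditions nor the exponent $\tau$ has appeared before.

Our estimator is the derivative of a smooth function fitted to local averages at many scales. This principle is due to Nemirovski (1985); see also Grasmair, Li and Munk (2018). We use the robust averages of Catoni (2012), whose martingale form appears in Wang and Ramdas (2023). Our covering of a near-zero set by means of Taylor polynomials follows an idea of Yomdin (1983). The lower bound rests on a sampling rule under which functions with different derivatives produce exactly the same distribution of the data.

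Section 2 states the results and Section 3 proves them.

## 2. RESULTS

Fix $s>p$, $L>0$, $\sigma>0$, $M>1$ and an integer $m\ge1$. Put $k=\lceil s\rceil-1$. Let $H(L)$ be the set of functions on $I$ whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, those of order $k$ being Hölder continuous with exponent $s-k$ and constant $L$. This set is convex and is compact in $C^p(I)$. Our conditions are as follows.

1. The restriction of $r$ to $I$ belongs to $H(L)$.

2. $E(u_i|\mathcal G_{i-1})=0$ and $E(u_i^2|\mathcal G_{i-1})\le\sigma^2$, where $\mathcal G_{i-1}$ is generated by $X_1,\dots,X_i,Y_1,\dots,Y_{i-1}$.

3. The $X_i$ are adapted to a filtration $(\mathcal H_i)$. On $I$, the conditional law of $X_i$ given $\mathcal H_{i-m}$ has a density $f_i$, and $\bar f_n=n^{-1}\sum_{i=1}^nf_i\le M$ w.p.1.

Write $\mu_n$ for the random measure on $I$ with density $\bar f_n$. For i.i.d. regressors it is their common law, restricted to $I$. Condition 3 also covers, with $m=d$, autoregressions of order $d$ with i.i.d. innovations of bounded density, whether stable or not. It covers as well any scheme that draws points uniformly from disjoint cells of volume $1/n$, visiting each cell at most once in an order chosen from the data.

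Throughout, $n\ge3$, $|\cdot|$ applied to a set is Lebesgue measure, and $N(B)=\#\{i\le n:X_i\in B\}$. Cubes are closed. Positive constants $c,C$ depend only on $d,p,s,L,\sigma,M,m$, unless we say otherwise.

We now define the estimator. For $0<\rho\le1$, consider the polynomials of degree at most $k$ with supremum norm one on $I$. Fix a $\rho^k$-net of them with at most $(2/\rho)^C$ elements. A *template* is either the empty set or a set $\{x\in I:P(x)>\rho^k\}$ with $P$ in the net.

Let $Q\subset I$ be a dyadic cube of side $h$. A *window* is the image of a template under the dilation and translation that map $I$ onto a dyadic subcube of $Q$ of side at least $\rho h/2$. The family $\mathcal W(Q,\rho)$ of windows satisfies

$$\log|\mathcal W(Q,\rho)|\le C\log(e/\rho), \tag{2.1}$$

where the bars here denote cardinality. For dyadic $h\in[h_n,1]$ put

$$\rho_h=(nh^{2s+d})^{-\tau},\quad \delta_h=h^s\rho_h^{\,p},\quad \lambda_h=\log(e/\rho_h),\quad a_h=\frac{\delta_h}{2V},\quad V=L^2+\sigma^2 .$$

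Let $\psi(v)=\operatorname{sign}(v)\log(1+|v|+v^2/2)$. For a dyadic cube $Q$ of side $h$ define

$$Z_Q(g)=\max_{B\in\mathcal W(Q,\rho_h)}\Big[\,\Big|\sum_{i:X_i\in B}\{\psi(a_hY_i)-a_hg(X_i)\}\Big|-\tfrac12Va_h^2N(B)\Big]_+ ,$$

and set

$$\Phi(g)=\sum_h\lambda_h^{-3}h^d\sum_{Q\text{ of side }h}Z_Q(g). \tag{2.2}$$

The criterion $\Phi$ is convex and continuous. Let $\hat r_n$ be the first member of a fixed dense sequence in $H(L)$ with $\Phi(\hat r_n)\le\inf_{H(L)}\Phi+1$. Our estimator is $\hat r_n^{(p)}$. It uses $s$, $L$ and $\sigma$, but nothing about the law of the regressors.

**Theorem 1 (Rate of Convergence).** Under conditions 1 to 3, for all $t\ge\varepsilon_n$,

$$E\,\mu_n\{x:|\hat r_n^{(p)}(x)-r^{(p)}(x)|>t\}\le C\Big(\frac{\varepsilon_n}{t}\Big)^{q_*}\log^C\Big(\frac{et}{\varepsilon_n}\Big). \tag{2.3}$$

**Theorem 2 (Lower Bound).** There are $c,t_0>0$ with the following property. For every estimator $T_n$ and every $t\in[\varepsilon_n,t_0]$, some process satisfying conditions 1 to 3, with $X_i\in I$ and i.i.d. $N(0,\sigma^2)$ errors, has

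$$E\,\mu_n\{x:|T_n(x)-r^{(p)}(x)|>t\}\ge c\,(\varepsilon_n/t)^{q_*}. \tag{2.4}$$

**Corollary (Minimax Risk).** Let $\mathcal R_n(q)=\inf_{T_n}\sup E\int|T_n-r^{(p)}|^q\,d\mu_n$, with the supremum over all processes satisfying conditions 1 to 3. For large $n$, with constants depending also on $q$,

$$c\,\varepsilon_n^{\,q}\le\mathcal R_n(q)\le C\varepsilon_n^{\,q}\quad(0<q<q_*),\qquad cn^{-\tau}\le\mathcal R_n(q)\le Cn^{-\tau}\log^Cn\quad(q\ge q_*).$$

The single estimator $\hat r_n^{(p)}$ attains all these upper bounds.

For example, take $p=1$ and $s=d=2$. The mean absolute error has Stone's order $n^{-1/6}$. The mean squared error has order $n^{-2/7}$, up to logarithms, instead of Stone's $n^{-1/3}$.

Next we turn to almost sure convergence.

**Theorem 3 (Uniform Strong Consistency).** Let conditions 1 to 3 hold for every $n$. Then w.p.1, for all large $n$ and all $t\ge\varepsilon_n$,

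$$\mu_n\{|\hat r_n^{(p)}-r^{(p)}|>t\}\le C(\varepsilon_n/t)^{q_*}\log^Cn. \tag{2.5}$$

Suppose that $S\subset I$ is such that, w.p.1, $\liminf_n\inf_{x\in S}\mu_n\{y:\|y-x\|\le\eta\}>0$ for every $\eta>0$. Then $\sup_S|\hat r_n^{(p)}-r^{(p)}|\to0$ w.p.1.

For i.i.d. regressors, compactness shows that $S$ may be the whole support of their law restricted to $I$. Neither a lower bound on the density nor a bound on $Y$ is needed.

The next result serves only as a comparison. It shows that for $d\ge2$ the exponent $\tau$ is caused by feedback, and not by dependence among the regressors or by zeros of their density. We add the condition

4. The $u_i$ are i.i.d. $N(0,\sigma^2)$ and independent of $(X_j,f_j)_{j\le n}$.

**Theorem 4 (Exogenous Regressors).** Let $\tau_0=\min\{1/(2p+1),\,s/(s+p(d-1))\}$. For each fixed $t>0$ there is an estimator $T_n$ such that, under conditions 1, 3 and 4,

$$E\,\mu_n\{|T_n-r^{(p)}|>t\}\le C_t\,n^{-\tau_0}\log^Cn .$$

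When $d\ge2$ we have $\tau_0>\tau$, whereas for fixed $t\le t_0$ the bound (2.4) is of order $n^{-\tau}$. The processes used for Theorem 2 have a bounded $\bar f_n$, but their individual $f_i$ are not bounded uniformly in $n$. We do not determine the rate for the smaller class in which each $f_i$ is bounded.

Finally we consider asymptotic normality at an interior point $x$ of $I$. For this we use a second estimator, which like that of Ahmad and Ullah is a difference of local averages. We fix the number of observations in each average in advance, in the spirit of Lai and Siegmund (1983).

Choose nodes $v_1,\dots,v_J\in R^d$ that are unisolvent for polynomials of degree at most $k$. Define $c_j^0$ by $\sum_jc_j^0P(v_j)=P^{(p)}(0)$ for all such $P$. Let $B_j$ be the cube with centre $x+bv_j$ and side $2\eta b$, and let $\mathcal I_j$ index the first $K$ visits to $B_j$. Put

$$\tilde r_n^{(p)}(x)=\frac1{Kb^p}\sum_jc_j\sum_{i\in\mathcal I_j}Y_i, \tag{2.6}$$

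where the $c_j$ solve

$$\sum_jc_jK^{-1}\sum_{i\in\mathcal I_j}P\big((X_i-x)/b\big)=P^{(p)}(0)$$

for all $P$ of degree at most $k$. The estimator is set to zero if this prescription fails. The conditions are

5. The deterministic sequences $b,\eta,K$ satisfy $\eta\to0$, $K\to\infty$ and $Kb^{2s}\to0$.

6. $P(N(B_j)\ge K\text{ for all }j)\to1$.

7. $E(u_i^2|\mathcal G_{i-1})=\sigma_u^2(X_i)$ with $\sigma_u^2$ continuous at $x$, and $E(|u_i|^{2+\zeta}|\mathcal G_{i-1})$ is uniformly bounded for some $\zeta>0$.

**Theorem 5 (Asymptotic Normality).** Under conditions 1, 2 and 5 to 7,

$$K^{1/2}b^p\big(\tilde r_n^{(p)}(x)-r^{(p)}(x)\big)\to N\Big(0,\ \sigma_u^2(x)\sum_j(c_j^0)^2\Big)\quad\text{in distribution.}$$

No density is assumed here. Suppose, however, that condition 3 holds and that $\bar f_n\ge c_0>0$ near $x$ with probability tending to one. Then Lemma 3 below shows that $b=h_n$ and $K=\lfloor c_0n(\eta b)^d/2\rfloor$ satisfy conditions 5 and 6 whenever $\eta\to0$ slowly enough. The normalization is then of order $\eta^{d/2}/\varepsilon_n$, which is arbitrarily close to Stone's rate.

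## 3. PROOFS

We use three known facts. In the first two, $P\ne0$ is a polynomial of degree at most $k$, $R$ is a cube, and $\|P\|_R=\sup_R|P|$.

(a) $|\{x\in R:|P(x)|\le\eta\|P\|_R\}|\le C\eta^{1/k}|R|$ (Brudnyi and Ganzburg, 1973).

(b) The points within distance $\epsilon\le\varrho$ of the zeros of $P$ in a ball of radius $\varrho$ have volume at most $C\epsilon\varrho^{d-1}$ (Wongkew, 1993).

(c) If $F\in C^p$ and $|F^{(p)}|\ge t$ on an interval, then $\{|F|\le v\}$ has length at most $C(v/t)^{1/p}$ in that interval (see Carbery, Christ and Wright, 1999).

**Lemma 1 (Polynomials).** Let $P$ have degree at most $k$.

(i) Divide $R$ into $b^d$ equal cubes. If $P\neq0$, the set $\{|P|\le\eta\|P\|_R\}$ meets at most $C(b^{d-1}+\eta^{1/k}b^d)$ of them.

(ii) If $R$ is a dyadic subcube of $Q$ of side at least $\rho h/2$, then $\{x\in R:P(x)>0\}$ contains a member of $\mathcal W(Q,\rho)$ that exhausts it up to volume $C\rho|R|$.

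*Proof.* (i) The claim is trivial for constant $P$. Otherwise a small cube meeting the set either lies inside it or contains a zero of $P\pm\eta\|P\|_R$. Count the first kind by (a) and the second by (b).

(ii) For $P=0$ take the empty set. Otherwise rescale so that $R=I$ and $\|P\|_I=1$, and take $\tilde P$ in the net within $\rho^k$ of $P$. Then $\{\tilde P>\rho^k\}\subset\{P>0\}$, and the difference lies in $\{|P|\le2\rho^k\}$. Apply (a). ∎

The next lemma is the main step of the upper bound. Where $g^{(p)}$ is large, $g$ is bounded away from zero on a small number of windows that leave little uncovered.

**Lemma 2 (Covering).** There is a constant $A>2L$ with the following property. Let $g\in H(2L)$, let $Q$ be a dyadic cube of side $h$, and let $0<\rho\le1$. Put $\delta=h^s\rho^p$ and $\lambda=\log(e/\rho)$. Then there are at most $C\rho^{-p(d-1)/s}\lambda^C$ windows in $\mathcal W(Q,\rho)$ such that:

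(i) on each of them, either $g>\delta$ throughout or $g<-\delta$ throughout;

(ii) they cover $U=\{x\in Q:|g^{(p)}(x)|\ge Ah^{s-p}\}$ up to volume $C\rho\lambda|Q|$;

(iii) no point lies in more than $C\lambda$ of them.

*Proof.* For a cube $R\subset Q$ of side $\ell$, let $P_R$ be the Taylor polynomial of $g$ of degree $k$ at its centre. For some $C_1\ge L$,

$$|g-P_R|\le C_1\ell^s,\qquad|g^{(p)}-P_R^{(p)}|\le C_1\ell^{s-p}\quad\text{on }R. \tag{3.1}$$

Take $A=3C_1$. We may assume that $U$ is not empty.

The set $U$ lies in $U'=\{x\in Q:|P_Q^{(p)}|\ge2C_1h^{s-p}\}$, and $|g^{(p)}|\ge C_1h^{s-p}$ on $U'$. A line parallel to the first axis meets $U'$ in at most $2k$ intervals. By (c) and Fubini's theorem,

$$|\{x\in U:|g(x)|\le(2C_1+1)\delta\}|\le Ch^{d-1}(\delta/h^{s-p})^{1/p}=C\rho|Q|. \tag{3.2}$$

We now build a tree of cubes. Let $\kappa=(s-p)/k$, and let $n_*\ge0$ be the least integer with $2^{-n_*}\le\rho^{p/s}$. Define

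$$n_0=0,\qquad n_{j+1}=\min\{n_*,\ n_j+1+\lfloor\kappa n_j\rfloor\},\qquad \ell_j=2^{-n_j}h .$$

Until it reaches $n_*$, the sequence grows geometrically. It therefore reaches $n_*$ at an index $j_*\le C(1+\log\lambda)$. We have $\ell_j^s>\delta$ for $j<j_*$, while $\ell_{j_*}^s\le\delta$ and $\ell_{j_*}\ge\rho h/2$.

Generation $0$ consists of $Q$. For $R$ in generation $j$ put

$$D_R=\{x\in R:|P_R(x)|\le C_1\ell_j^s+\delta\}.$$

If $j<j_*$, the children of $R$ are its dyadic subcubes of side $\ell_{j+1}$ that meet $D_R\cap U$.

Every cube $R$ of generation $j$ meets $U$, so $\|P_R^{(p)}\|_R\ge2C_1h^{s-p}$ by (3.1). Equivalence of norms on polynomials gives $\|P_R\|_R\ge c\ell_j^ph^{s-p}$. For $j<j_*$, therefore, $D_R\subset\{|P_R|\le\eta\|P_R\|_R\}$ with $\eta=C2^{-n_j(s-p)}$.

The subdivision ratio $b=2^{n_{j+1}-n_j}$ is at most $2^{1+\kappa n_j}$, so $\eta^{1/k}b\le C$. By Lemma 1(i), $R$ has at most $Cb^{d-1}$ children. Hence the number of cubes in the tree is at most

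$$(j_*+1)\,C^{j_*}2^{n_*(d-1)}\le C\rho^{-p(d-1)/s}\lambda^C .$$

For each $R$ in generation $j$, the set $R\setminus D_R$ is the union of the two sets

$$\{x\in R:\pm P_R(x)-C_1\ell_j^s-\delta>0\}.$$

On these sets $\pm g>\delta$, by (3.1). Choose a window inside each by Lemma 1(ii). This gives (i).

The cubes of one generation have disjoint interiors. This gives (iii), and shows that passing to the windows loses volume at most $C\rho(j_*+1)|Q|$.

Finally, suppose that a point of $U$ lies in none of the sets $R\setminus D_R$. By induction it lies in $D_R$ for some $R$ of generation $j_*$, and there $|g|\le(2C_1+1)\delta$. So (3.2) gives (ii). ∎

**Lemma 3 (Exponential Bounds).** Let $B\subset I$ be a fixed Borel set and $a>0$. Under conditions 1 and 2,

$$E\exp\Big(\pm\sum_{i:X_i\in B}\{\psi(aY_i)-ar(X_i)\}-\tfrac12Va^2N(B)\Big)\le1. \tag{3.3}$$

Under condition 3,

$$E\exp\big(\{\tfrac12n\mu_n(B)-N(B)\}/m\big)\le1. \tag{3.4}$$

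*Proof.* We have $e^{\pm\psi(v)}\le1\pm v+v^2/2$. On the $\mathcal G_{i-1}$-measurable event $\{X_i\in B\}$ it follows that

$$E(e^{\pm\psi(aY_i)}|\mathcal G_{i-1})\le\exp(\pm ar(X_i)+Va^2/2).$$

Successive conditioning gives (3.3).

Next let $\xi_i=1\{X_i\in B\}$ and $\pi_i=\int_Bf_i$. Then

$$E(e^{-\xi_i}|\mathcal H_{i-m})=1-(1-e^{-1})\pi_i\le e^{-\pi_i/2}.$$

So $E\exp\sum(\pi_i/2-\xi_i)\le1$ when $i$ runs over one residue class modulo $m$. Convexity of the exponential, applied to the average of these $m$ sums, gives (3.4). ∎

For $Q$ and $\rho$ as in Lemma 2, put

$$W_Q=\max_{B\in\mathcal W(Q,\rho)}[\tfrac12n\mu_n(B)-N(B)]_+ .$$

Thus every window satisfies

$$\mu_n(B)\le2(N(B)+W_Q)/n. \tag{3.5}$$

Lemma 3, (2.1) and Jensen's inequality give

$$EW_Q\le C\log(e/\rho),\qquad EZ_Q(r)\le C\lambda_h. \tag{3.6}$$

**Proof of Theorem 1.** Let $\Delta=\hat r_n-r\in H(2L)$. Fix a dyadic $h\in[h_n,1]$ and drop the subscript $h$ from $\rho_h,\delta_h,\lambda_h,a_h$. Apply Lemma 2 to $\Delta$ on a cube $Q$ of side $h$. Each resulting window $B$ satisfies

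$$a\delta N(B)\le\Big|\sum_{i:X_i\in B}a\Delta(X_i)\Big|\le Va^2N(B)+Z_Q(\hat r_n)+Z_Q(r).$$

Since $a=\delta/(2V)$, this gives

$$N(B)\le4V\delta^{-2}\{Z_Q(\hat r_n)+Z_Q(r)\}.$$

The definition of $\tau$ gives $nh^{2s+d}=\rho^{-(2p+1)-p(d-1)/s}$, that is,

$$\rho^{-p(d-1)/s}/(n\delta^2)=\rho h^d .$$

Sum (3.5) over the windows, and use $\delta\le1$. On the uncovered part of $U$ use $\bar f_n\le M$. We obtain

$$\mu_n\{x\in Q:|\Delta^{(p)}|\ge Ah^{s-p}\}\le C\rho\lambda^Ch^d\{1+W_Q+Z_Q(\hat r_n)+Z_Q(r)\}.$$

Now sum over $Q$. For any $g$ we have $h^d\sum_QZ_Q(g)\le\lambda^3\Phi(g)$, and $\Phi(\hat r_n)\le\Phi(r)+1$. Therefore

$$\mu_n\{|\Delta^{(p)}|\ge Ah^{s-p}\}\le C\rho\lambda^C\Big\{1+h^d\sum_QW_Q+\Phi(r)\Big\}. \tag{3.7}$$

Because $\lambda_h=1+\tau(2s+d)\log(h/h_n)$, (3.6) gives

$$E\Phi(r)\le C\sum_h\lambda_h^{-2}\le C.$$

Hence the left side of (3.7) has expectation at most $C\rho_h\lambda_h^C$, where $\rho_h=(\varepsilon_n/h^{s-p})^{q_*}$.

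If $t\ge A$, the set in (2.3) is empty, since $|\Delta^{(p)}|\le2L$. Otherwise choose a dyadic $h$ with $Ah^{s-p}\le t<A(2h)^{s-p}$. If $h\ge h_n$, the bound just proved gives (2.3). If $h<h_n$, then $t\le C\varepsilon_n$, and (2.3) follows from $\mu_n(I)\le1$. ∎

**Proof of Theorem 2.** We construct a prior on processes under which the data are independent of the derivative to be estimated.

*The regression functions.* Choose $\omega>0$ with $1-\omega^d\ge1/M$, and let $I_0=[0,\omega]^d$. Let $\beta>0$ be a small constant, with $\beta p!\le3$. Define $h$ by $\beta p!\,h^{s-p}=3t$. Then $h\ge h_n$, and $h\le\omega$ is as small as we wish if $t_0$ is small. Put

$$\rho=(nh^{2s+d})^{-\tau},\qquad\delta=h^s\rho^p,\qquad\ell=\delta^{1/s},$$

so that $\rho h\le\ell\le h$.

Write $x=(y,z)$ with $y\in R$ the first coordinate. For a cube $R$, let $R^\circ$ be the concentric cube of half the side. Let $\chi_R$ be the rescaling to $R$ of one fixed smooth function, equal to one on $R^\circ$ and supported in the interior of $R$.

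Place $\lfloor\omega/h\rfloor^d$ non-overlapping cubes $Q$ of side $h$ in $I_0$, with centres $(y_Q,z_Q)$. In each $Q^\circ$ place $\lfloor h/\ell\rfloor^{d-1}$ non-overlapping cubes $R$ of side $\ell/2$, with centres $(y_Q,z_R)$. Each $R^\circ$ contains the box

$$S_R=\{0<y-y_Q\le\rho h/8,\ \|z-z_R\|_\infty\le\ell/8\}.$$

By the definition of $\tau$,

$$n|S_R|\delta^2=4^{1-d}/8,\qquad\sum_R|S_R|\ge c\rho. \tag{3.8}$$

Let the $\theta_Q$ be uniform on $\{0,1\}$ and the $\zeta_R$ uniform on $[-2\beta\delta,2\beta\delta]$, all independent. Set

$$r(x)=\sum_Q\theta_Q\,\beta h^{s-p}(y-y_Q)^p\chi_Q(x)+\sum_R\zeta_R\chi_R(x).$$

In each sum the supports are disjoint. Since $\delta=\ell^s$, scaling shows that $r\in H(L)$ if $\beta$ is small enough. Outside $I_0$ we have $r=0$. On $S_R\subset Q$,

$$r(x)=\zeta_R+\theta_Qw(x),\qquad r^{(p)}(x)=3t\,\theta_Q,$$

where $w(x)=\beta h^{s-p}(y-y_Q)^p$ is increasing in $y$ and lies in $[0,\beta\delta]$.

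*The regressors.* Let $\nu=\lfloor n|S_R|\rfloor$. By (3.8), $\nu\delta^2\le1$. Also $\nu$ is as large as we wish when $t_0$ is small, because $\delta\le h^s$. Cut each box into $\nu$ layers of equal volume, in increasing order of $y$.

Give each box its own block of $\nu$ consecutive time periods. This is possible because the boxes have total volume at most one. In the remaining periods, $X_i$ is uniform on $I\setminus I_0$. The errors are i.i.d. with the $N(0,\sigma^2)$ density $\varphi$, each independent of the current regressor and of the past.

Fix a box, write $\theta=\theta_Q$ and $\zeta=\zeta_R$, and number its periods $j=1,\dots,\nu$. In period $j$, if there has been no rejection so far, a point $x_j$ is proposed uniformly in layer $j$. It is accepted as the regressor with a probability $\alpha_j$ defined below. From the first rejection to the end of the block, the regressors are uniform on $I\setminus I_0$.

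Let $w_0=0$ and $w_j=w(x_j)$, so that $w_j\ge w_{j-1}$. Let $G_0$ be the prior density of $\zeta$, and define recursively

$$F_j(v)=\min\{G_{j-1}(v),\ G_{j-1}(v-w_j+w_{j-1})\},\qquad G_j(v)=F_j(v)\,\varphi(Y_j-v). \tag{3.9}$$

These functions depend on the proposals and responses, but not on $(\theta,\zeta)$. Put

$$\alpha_j=\frac{F_j(\zeta+\theta w_j)}{G_{j-1}(\zeta+\theta w_{j-1})},$$

with $0/0=0$. The first term of the minimum in (3.9) shows that $\alpha_j\le1$ when $\theta=0$. The second shows it when $\theta=1$. Note that $\alpha_j$ involves only $x_j$, earlier observations and the parameters.

For every value of the parameters this defines a process satisfying conditions 1 and 2. To check condition 3, let $f_i$ be the conditional density of $X_i$ given the earlier observations. Each layer has volume at least $1/n$ and is used in one period only, so $\bar f_n\le1$ on $I_0$. Elsewhere $\bar f_n\le1/(1-\omega^d)\le M$. Thus condition 3 holds, with $\mathcal H_i$ generated by the observations up to time $i+m-1$.

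*The data do not depend on $\theta$.* Fix $\theta$. Consider the joint density of $\zeta$ and $(x_1,Y_1,\dots,x_j,Y_j)$ on the event that the first $j$ proposals are accepted. With respect to the uniform laws on the layers and Lebesgue measure in the other variables, it equals

$$G_0(\zeta)\prod_{i\le j}\alpha_i\,\varphi(Y_i-\zeta-\theta w_i)=G_j(\zeta+\theta w_j),$$

because the product telescopes. Its integral over $\zeta$ is $\int G_j(v)\,dv$, which is free of $\theta$.

The density of a record with exactly $j<\nu$ acceptances is obtained by subtracting the same expression for $j+1$, integrated over $(x_{j+1},Y_{j+1})$. It is therefore also free of $\theta$. Given $(\theta_Q)$, different blocks are independent, and observations outside $I_0$ carry no further information. Under the prior, then, the whole sample is independent of $(\theta_Q)$.

*A box is completed with probability bounded below.* Let $\mathcal A$ be the event that all $\nu$ proposals are accepted. Unwinding (3.9) shows that $G_\nu(v)$ is a minimum of finitely many products

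$$G_0(v-e_0)\prod_{j=1}^\nu\varphi(Y_j-v+e_j),\qquad\beta\delta\ge e_0\ge e_1\ge\dots\ge e_\nu=0 .$$

Take $|v|\le\beta\delta$, so that $G_0(v-e_0)=G_0(v)$. Put $\xi_j=Y_j-v$ and $\Xi=\max_j|\xi_1+\dots+\xi_j|$. Summation by parts gives $|\sum_je_j\xi_j|\le\beta\delta\,\Xi$. Also $\sum_{j\ge1}e_j^2\le\nu\beta^2\delta^2\le\beta^2$. Hence

$$G_\nu(v)\ge G_0(v)\prod_j\varphi(\xi_j)\ \exp\Big(-\frac{\beta\delta\,\Xi}{\sigma^2}-\frac{\beta^2}{2\sigma^2}\Big).$$

Under the product density $\prod_j\varphi(\xi_j)$, Kolmogorov's inequality gives $\Xi\le2\sigma\sqrt\nu\le2\sigma/\delta$ with probability at least $3/4$. Integrating over the responses, the proposals and $|v|\le\beta\delta$, we get

$$P(\mathcal A)\ge\tfrac38\exp\{-2\beta/\sigma-\beta^2/(2\sigma^2)\}=:c_1 .$$

*The loss.* Let $\mathcal E=\{x:|T_n(x)-r^{(p)}(x)|>t\}$. Let $\mathcal A_j$ be the event that the first $j$ proposals are accepted, and let $\langle\cdot\rangle_j$ denote the average over $x$ in layer $j$. Regarding $\alpha_j$ as a function of the proposed point, we have

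$$n\mu_n(\mathcal E\cap S_R)=\sum_j1_{\mathcal A_{j-1}}\langle\alpha_j1_{\mathcal E}\rangle_j\ \ge\ 1_{\mathcal A}\sum_j\langle1_{\mathcal E}\rangle_j-\sum_j1_{\mathcal A_{j-1}}\langle1-\alpha_j\rangle_j .$$

The last sum has expectation equal to the probability of a rejection, which is at most one.

The event $\mathcal A$ is determined by the sample. Given the sample, $r^{(p)}$ on $S_R$ equals $0$ or $3t$ with probability $1/2$ each. So each $x\in S_R$ lies in $\mathcal E$ with conditional probability at least $1/2$. For small $t_0$ it follows that

$$E\mu_n(\mathcal E\cap S_R)\ge(c_1\nu/2-1)/n\ge c|S_R| .$$

Summing over $R$ and using (3.8), the prior average of $E\mu_n(\mathcal E)$ is at least $c\rho\ge c(\varepsilon_n/t)^{q_*}$. Some value of the parameters therefore satisfies (2.4). ∎

**Proof of the Corollary.** For the upper bounds, integrate (2.3) against $qt^{q-1}dt$ over $\varepsilon_n\le t\le2L$, and bound the contribution of $t<\varepsilon_n$ by $\varepsilon_n^q$. Note that $\varepsilon_n^{q_*}=n^{-\tau}$. For the lower bounds, apply Theorem 2 with $t=\varepsilon_n$ and with $t=t_0$. ∎

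**Proof of Theorem 3.** At most $n^C$ windows enter (2.2). By Lemma 3 and a union bound, all the $W_Q$ and $Z_Q(r)$ are at most $C\log n$ with probability at least $1-n^{-2}$. On that event $\Phi(r)\le C\log n$. Since $\lambda_h\le C\log n$, inequality (3.7) gives (2.5) for all $t\ge\varepsilon_n$ at once. The Borel–Cantelli lemma gives the first claim.

The functions $\hat r_n^{(p)}-r^{(p)}$ are uniformly equicontinuous. If one of them exceeds $2t$ in absolute value at $x\in S$, it exceeds $t$ within a distance $\eta=\eta(t)>0$ of $x$. By (2.5), that neighbourhood has $\mu_n$-measure at most $C_tn^{-\tau}\log^Cn$. By the assumption on $S$, this can happen for only finitely many $n$. ∎

**Proof of Theorem 4.** We use the minimax linear estimator of Donoho (1994). All sums run over the $i$ with $X_i\in I$. Put $\Gamma^2=2\sigma^2\log n$ and

$$\mathcal K=\Big\{g\in H(L):\sum g(X_i)^2\le\Gamma^2\Big\},\qquad\Omega(x)=\max_{g\in\mathcal K}g^{(p)}(x).$$

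Consider $g^{(p)}(x)-\sum w_i(g(X_i)-y_i)$. It is affine in $w$, and continuous and affine in $(g,y)$ on the compact convex set $H(L)\times\{\|y\|_2\le\Gamma\}$. By the minimax theorem (Sion, 1958), the infimum over $w$ and the maximum over $(g,y)$ may be interchanged. This gives

$$\inf_w\Big\{\max_{g\in H(L)}\Big|g^{(p)}(x)-\sum w_ig(X_i)\Big|+\Gamma\|w\|_2\Big\}=\Omega(x).$$

In a fixed enumeration, take the first rational $w$ that comes within $t/4$ of the infimum. Put $T_n(x)=\sum w_iY_i$.

If $\Omega(x)\le t/4$, the conditional bias is at most $t/2$ and $\|w\|_2\le t/(2\Gamma)$. By condition 4, the error then exceeds $t$ with conditional probability at most $2/n$. It remains to bound $E\mu_n\{\Omega>t/4\}$.

Since $H(L)$ is compact in $C^p(I)$, the set $\mathcal K$ contains at most $C_t$ functions $g_j$ with $\Omega\le\max_j|g_j^{(p)}|+t/8$. Fix a dyadic $h=h(t)$ with $Ah^{s-p}\le t/8$, and let $\rho=n^{-\tau_0}$.

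Apply Lemma 2 to $g\in\mathcal K$. At most $\Gamma^2/\delta^2$ observations have $|g(X_i)|>\delta$. By parts (i) and (iii), the counts $N(B)$ of the windows in $Q$ therefore sum to at most $C\lambda\Gamma^2/\delta^2$. By (3.5) and part (ii),

$$\mu_n\{|g^{(p)}|>t/8\}\le C_t\log^Cn\,\Big\{\rho+\frac{\rho^{-2p}}n+\frac{\rho^{-p(d-1)/s}}n\sum_QW_Q\Big\}.$$

The right side does not depend on $g$. By (3.6) and the definition of $\tau_0$, its expectation is at most $C_t\rho\log^Cn$. Summing over the $g_j$ completes the proof. ∎

**Proof of Theorem 5.** Condition 5 implies $b\to0$, so for large $n$ the $B_j$ are disjoint subsets of $I$. Work on the event in condition 6.

For $i\in\mathcal I_j$, the point $(X_i-x)/b$ is within $\eta$ of $v_j$ in each coordinate. The matrix of the system for the $c_j$ therefore converges, uniformly over samples, to the invertible matrix that defines the $c_j^0$. Hence $c_j\to c_j^0$ uniformly.

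The formula (2.6) is exact for the Taylor polynomial of $r$ at $x$, and the Taylor remainder is $O(b^s)$ on the $B_j$. Thus

$$K^{1/2}b^p\big(\tilde r_n^{(p)}(x)-r^{(p)}(x)\big)=\sum_jc_jM_j+O(K^{1/2}b^s),\qquad M_j=K^{-1/2}\sum_{i\in\mathcal I_j}u_i .$$

The event $\{i\in\mathcal I_j\}$ is $\mathcal G_{i-1}$-measurable, so $(M_1,\dots,M_J)$ is a sum of martingale differences. Its conditional covariance matrix is diagonal. By conditions 6 and 7, it tends in probability to $\sigma_u^2(x)$ times the identity. The sum of the conditional moments of order $2+\zeta$ is $O(K^{-\zeta/2})$.

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device show that the $M_j$ converge jointly to independent $N(0,\sigma_u^2(x))$ variables. Since $Kb^{2s}\to0$, the theorem follows. ∎
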